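# An optimal asymptotic representation for the kernel hazard rate estimator in regression with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a regression model with right censored responses, the conditional hazard rate can be estimated by smoothing Beran's cumulative hazard estimator, with a bandwidth $h$ for the $d$ covariates and a bandwidth $b$ for time. Van Keilegom and Veraverbeke wrote this estimator as a weighted sum of independent terms plus a remainder, which they bounded from above. We give a representation whose remainder is almost surely $O(\log n/(nh^db^{1/2}))$ when $nh^db/\log n\to\infty$. The bound is uniform over a compact cube of covariate values and a compact time interval, near which the hazard rate is continuous and the probability of being at risk is positive, continuous and Lipschitz in time. For polynomially decreasing bandwidths we find the exact constant, whose form changes when $b$ and $h^d$ are of the same order. We prove that no other choice of the summands and of the centering gives a smaller constant. For such bandwidths we also obtain the limit distribution of the maximal remainder at a fixed covariate value.

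KEY WORDS: Asymptotic representation; Bahadur–Kiefer theorem; Exact rate; Hazard rate; Nonparametric regression; Right censoring.

## 1 Introduction

Suppose that the response in a regression model is censored from the right. We ask how closely the kernel estimator of its conditional hazard rate can be approximated by a sum of independent random variables.

At design points $x_1,\dots,x_n\in\mathbb R^d$ there are responses $Y_i\ge0$ and censoring times $C_i\ge0$, all independent. We observe $T_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. At covariate value $x$, let $\lambda_x$ be the hazard rate of the response and $S_x(t)$ the probability of being at risk at time $t$, so that $S_{x_i}(t)=P(T_i\ge t)$. The design may change with $n$. The data thus form a triangular array, and the joint law of its rows is arbitrary unless we say otherwise.

Take weights $w_i(x)=w_{ni}(x;h)$, a kernel $K_0$ and bandwidths $h=h_n\to0$, $b=b_n\to0$. Put
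$$\hat S_x(t)=\sum_i w_i(x)I(T_i\ge t),\qquad \hat H^u_x(t)=\sum_i w_i(x)I(T_i\le t,\delta_i=1),\qquad k_t(s)=\frac1bK_0\Big(\frac{t-s}b\Big).$$
Smoothing the cumulative hazard estimator of Beran (1981) gives
$$\hat\lambda_x(t)=\int k_t(s)\,\frac{d\hat H_x^u(s)}{\hat S_x(s)}.\tag{1.1}$$
Integrals over time are taken over $s\ge0$.

Without covariates, representations of kernel hazard estimators were obtained by Diehl and Stute (1988), by Lo, Mack and Wang (1989) and, for truncated data, by Zhou (1999). Giné and Guillou (1999) proved a law of the iterated logarithm for the remainder of the unsmoothed Nelson–Aalen estimator. With covariates, asymptotic normality of (1.1) and of related estimators is due to McKeague and Utikal (1990), Li and Doss (1995), Nielsen and Linton (1995) and Li (1997).

The closest work is that of Van Keilegom and Veraverbeke (2001), referred to below as VKV. They take $d=1$, a fixed $x$ and Gasser–Müller weights, and assume derivatives of order up to three. Their Theorem 2.1 represents (1.1) with a remainder which is almost surely, uniformly on a compact time interval,
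$$O\Big(\frac{\log n}{nhb}+\Big(b^{1/2}+\frac{h^2}b\Big)\Big(\frac{\log n}{nh}\Big)^{1/2}+\frac{h^4}b\Big).\tag{1.2}$$
Later work on conditional hazard rates includes uniform consistency (Maillot and Viallon, 2007), sharp minimax estimation (Efromovich, 2024) and recursive ratio estimators (Aurouet and Patilea, 2025). Musta and Patilea (2026, Remark 2) linearize ratio estimators with a remainder bounded by the squared uniform error, which corresponds to the first term of (1.2). That term would also remain if one inserted into (1.1) a representation of Beran's estimator with remainder $O(\log n/(nh))$. We know of no published exact rate for the remainder of (1.1).

In Section 2 we obtain the remainder $O(\rho_n)$, where $\rho_n=\log n/(nh^db^{1/2})$, provided $nh^db/\log n\to\infty$. The bound is uniform in time and in the covariate, and needs only the continuity and Lipschitz conditions (A1)–(A3) below.

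Section 3 contains the main result. Suppose in addition that $h^d=n^{-\alpha+o(1)}$ and $b=n^{-\beta+o(1)}$ with $\beta>0$, and let $x$ range over a cube. Then the maximal remainder divided by $\rho_n$ converges in probability to an explicit multiple of
$$\gamma=\begin{cases}2(\alpha\beta)^{1/2},&\alpha\le\beta,\\ \alpha+\beta,&\alpha\ge\beta.\end{cases}\tag{1.3}$$
We also find its tail exponents. Neither the constant nor the exponents can be improved by any other representation with the same weights. For mean square error the best approximation by a sum of independent terms is the projection of Hájek (1968), but the supremum norm requires a different argument.

Under the same conditions, Section 4 gives a limit law at fixed $x$, of the type found by Kiefer (1970) for sample quantiles. Section 5 treats the remainder exactly as VKV define it, assuming two derivatives in the covariate. For $d=1$ and their optimal bandwidths $h\asymp b\asymp n^{-1/6}$, the bound (1.2) is $n^{-1/2}(\log n)^{1/2}$. We show that their remainder is of order $n^{-2/3}(\log n)^{1/2}$ and find its constant, while $\rho_n\asymp n^{-3/4}\log n$. Section 6 records that weak convergence of the centered estimator requires only $nh^db\to\infty$.

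## 2 Almost sure asymptotic representation

Let $\mathcal X\subset\mathbb R^d$ be either a single point or a compact cube with nonempty interior. Fix $\tau>0$, put $\mathcal D=\mathcal X\times[0,\tau]$ and write $\|\cdot\|$ for the supremum norm on $\mathcal D$. The letter $C$ denotes a generic constant, and $n$ is always large. Set
$$m=nh^d,\qquad a_n=\Big(\frac{\log n}m\Big)^{1/2},\qquad c_n=\Big(\frac{\log n}{mb}\Big)^{1/2},\qquad \bar c_n=c_n+c_n^2,$$
so that $\rho_n=a_nc_n$ and $a_n=b^{1/2}c_n$. We use the following conditions.

**(A1)** There are a compact neighbourhood $\mathcal X'$ of $\mathcal X$ and a number $\tau'>\tau$ such that, on $\mathcal X'\times[0,\tau']$, the functions $\lambda_x(t)$ and $S_x(t)$ are continuous, $S_x(t)>0$, and $|S_x(t)-S_x(s)|\le C|t-s|$.

**(A2)** $K_0$ is a continuous probability density of bounded variation with support in $[-1,1]$.

**(A3)** The weights are nonrandom, nonnegative and sum to one. For $x,y\in\mathcal X$,
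$$w_i(x)\le \frac Cm,\qquad w_i(x)=0\ \text{ if }|x_i-x|>Ch,\qquad\sum_i|w_i(x)-w_i(y)|\le C\frac{|x-y|}h.$$
Moreover $m\sum_iw_i^2(x)\to\kappa(x)$ uniformly on $\mathcal X$, with $\kappa$ continuous and positive.

Any compact support in (A2) can be reduced to $[-1,1]$ by rescaling $b$.

In VKV, $w_i(x)=\int_{x_{i-1}}^{x_i}h^{-1}K((x-z)/h)\,dz$ for large $n$. Here $K$ is a compactly supported Lipschitz density with mean zero, and the design in $[0,1]$ satisfies $\max_i|n(x_i-x_{i-1})-1|\to0$, with $x_0=0$. If $\mathcal X\subset(0,1)$ and $nh\to\infty$, then (A3) holds with $\kappa=\|K\|_2^2$, the last requirement being the convergence of a Riemann sum.

Nadaraya–Watson weights, based on a compactly supported Lipschitz density $K$, are also covered. Suppose that the $x_i$ are i.i.d. with a density $f$ which is continuous and positive near $\mathcal X$, and that $a_n\to0$. By uniform strong consistency of kernel density estimators, (A3) holds for almost every design sequence, with $\kappa=\|K\|_2^2/f$. Our results then apply conditionally on the design.

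We linearize at the mixture of the distributions that receive weight, and not at the distribution belonging to $x$. Put
$$\bar S_x=\sum_iw_i(x)S_{x_i},\qquad \bar\lambda_x=\frac1{\bar S_x}\sum_iw_i(x)S_{x_i}\lambda_{x_i},\qquad \mu_n(x,t)=\int k_t\bar\lambda_x\,ds,$$
and define $R_n$ by
$$\hat\lambda_x(t)=\mu_n(x,t)+\sum_iw_i(x)\Big\{\frac{\delta_ik_t(T_i)}{\bar S_x(T_i)}-\int_0^{T_i}\frac{k_t\bar\lambda_x}{\bar S_x}\,ds\Big\}+R_n(x,t).\tag{2.1}$$
The sum has mean zero. The remainder will be described by the centered processes
$$U(x,t)=\bar S_x(t)-\hat S_x(t),\qquad V(x,t)=\int k_t\,d\nu_x,\qquad\text{where }\ \nu_x=\hat H^u_x-E\hat H^u_x .$$

We write $Z_n=O_*(r_n)$ if for every $q>0$ there is a constant $C(q)$ with $P(|Z_n|>C(q)r_n)=O(n^{-q})$. By the Borel–Cantelli lemma this implies $Z_n=O(r_n)$ a.s.

**Lemma 2.1** *Assume (A1)–(A3) and $a_n\to0$. Then $\sup|U|=O_*(a_n)$ and $\|V\|=O_*(\bar c_n)$. For $0<\varepsilon\le1$, possibly depending on $n$,*
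$$\sup_{|x-y|\le\varepsilon h,\ |t-s|\le\varepsilon}|U(x,t)-U(y,s)|=O_*(\varepsilon^{1/2}a_n+a_n^2),$$
$$\sup_{|x-y|\le\varepsilon h,\ |t-s|\le\varepsilon b}|V(x,t)-V(y,s)|=O_*(\varepsilon^{1/2}c_n+c_n^2),$$
*with constants $C(q)$ not depending on $\varepsilon$. Here $U$ is considered on $\mathcal X\times[0,\tau+b]$ and $V$ on $\mathcal D$.*

**Proof.** We use Bernstein's inequality
$$P(|Z|>z)\le2\exp\{-z^2/(2\sigma^2+2Bz)\}.\tag{2.2}$$
It holds for a sum of independent centered variables bounded by $B$, with total variance at most $\sigma^2$. It also holds for a martingale starting at zero with jumps bounded by $B$ and predictable variation at most $\sigma^2$ (van de Geer, 1995, Lemma 2.1). The maximum of polynomially many such variables is therefore $O_*(\sigma(\log n)^{1/2}+B\log n)$.

Fix $q$ and put $\Delta=n^{-q-3}$. Call $(x,t)$ and $(y,s)$ neighbours if $|x-y|\le h\Delta$ and $|t-s|\le\Delta$. Since $h^d\ge1/n$, each of the two domains contains a grid of polynomial size in which every point has a neighbour.

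By (A1), the $T_i$ with $x_i\in\mathcal X'$ have uniformly bounded densities on $[0,\tau')$. Outside an event of probability $O(n^2\Delta)$, those falling in this interval are therefore more than $\Delta$ apart. For neighbours we then have
$$|U(x,t)-U(y,s)|\le C/m.\tag{2.3}$$
The intervals with endpoints $(t-T_i)/b$ and $(s-T_i)/b$ are then disjoint, so $\sum_{x_i\in\mathcal X'}|k_t(T_i)-k_s(T_i)|\le C/b$ by bounded variation. Also, $\int|k_t-k_s|\le C|t-s|/b$ for all $s,t$.

Now let $F(x,t)=\int k_t\,(f_x\,d\hat H^u_x+g_x\,ds)$, where the possibly random functions $f_x,g_x$ are bounded by $G$ and are Lipschitz in $x$ with constant $C/h$. The preceding bounds and (A3) give, for neighbours,
$$|F(x,t)-F(y,s)|\le C\{G/(mb)+\Delta/b\}.\tag{2.4}$$
In particular $V$ changes by at most $C/(mb)$. So it suffices to work on the grid.

The summands and the variance of $U$ are $O(1/m)$, and those of $V$ are $O(1/(mb))$. We have $\sum_i(w_i(x)-w_i(y))^2\le C|x-y|/(mh)$ and $\int(k_t-k_s)^2\le C|t-s|/b^2$. Hence the increments of $U$ and $V$ have variances at most
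$$\frac Cm\Big(\frac{|x-y|}h+|t-s|\Big)\qquad\text{and}\qquad\frac C{mb}\Big(\frac{|x-y|}h+\frac{|t-s|}b\Big).$$
All the assertions now follow from (2.2). Moving to the grid enlarges the distances, but this only adds terms of order $\Delta^{1/2}a_n\le a_n^2$ and $(\Delta/b)^{1/2}c_n\le c_n^2$. ∎

**Theorem 2.2** *Assume (A1)–(A3) and $a_n\to0$. Then $\|R_n\|=O_*(a_n\bar c_n)$. If moreover $c_n\to0$, then $\|R_n\|=O_*(\rho_n)$ and*
$$\Big\|R_n-\frac{UV}{\bar S^2}\Big\|=O_*\Big(\rho_n\big\{b^{1/2}+(mb\log n)^{-1/2}\big\}\Big).\tag{2.5}$$

**Proof.** Fix $q$ and use the grid of Lemma 2.1. The bounds below hold outside an event of probability $O(n^{-q})$, with constants depending on $q$. Let $2s_*$ be the minimum of $S$ on $\mathcal X'\times[0,\tau']$ and put
$$A_x=\frac1{\max(\hat S_x,s_*)}-\frac1{\bar S_x},\qquad\omega_n=b^{1/2}a_n+a_n^2.$$
By Lemma 2.1, $\hat S_x\ge s_*$ on $[0,\tau+b]$. So $A=U/\{\bar S(\bar S-U)\}$ and
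$$R_n(x,t)=\int k_tA_x\,(d\hat H^u_x-\hat S_x\bar\lambda_x\,ds).\tag{2.6}$$
The same lemma and the Lipschitz property of $\bar S_x$ give, uniformly,
$$|A|\le Ca_n,\qquad|A-U/\bar S^2|\le Ca_n^2,\qquad|A_x(s)-A_x(s')|\le C\omega_n\ \text{ for }|s-s'|\le2b.\tag{2.7}$$

The processes $M_i(t)=I(T_i\le t,\delta_i=1)-\int_0^tI(T_i\ge s)\lambda_{x_i}(s)\,ds$ are orthogonal martingales for the filtration generated by the observations. They have no common jumps, and $\langle M_i\rangle(t)=\int_0^tI(T_i\ge s)\lambda_{x_i}(s)\,ds$ (Andersen et al., 1993). With $M_x=\sum_iw_i(x)M_i$, the definition of $\bar\lambda_x$ yields
$$d\hat H^u_x-\hat S_x\bar\lambda_x\,ds=dM_x+Q_x\,ds,\qquad d\nu_x=dM_x+\tilde Q_x\,ds.\tag{2.8}$$
Here
$$Q_x(s)=\sum_iw_i(x)\{\lambda_{x_i}(s)-\bar\lambda_x(s)\}\{I(T_i\ge s)-S_{x_i}(s)\},$$
and $\tilde Q_x$ is the same sum with $\bar\lambda_x$ omitted.

By Hoeffding's inequality, $E\exp\{mQ_x(s)^2/C\}\le2$. Since $\int k_t\le1$, Jensen's inequality gives the same bound with $\int k_t|Q_x|\,ds$ in place of $Q_x(s)$. The argument also applies to $\tilde Q_x$. Hence, at all grid points,
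$$\int k_t(|Q_x|+|\tilde Q_x|)\,ds\le Ca_n.\tag{2.9}$$

Take a grid point $(x,t)\in\mathcal D$ and put $t_0=\max(t-b,0)$. The process $I(s>t_0)\{A_x(s)-A_x(t_0)\}$ is adapted and left continuous. Truncate it at $\pm C\omega_n$, which does not change it when (2.7) holds. The integral of the truncated process against $k_t\,dM_x$ is a martingale with jumps at most $C\omega_n/(mb)$ and predictable variation at most $C\omega_n^2/(mb)$. By (2.2), at all grid points,
$$\Big|\int k_t(s)\{A_x(s)-A_x(t_0)\}\,dM_x(s)\Big|\le C\omega_n\bar c_n .$$
Combining this with (2.6)–(2.9) and $a_n^2\le\omega_n\bar c_n$, we find on the grid
$$R_n(x,t)=A_x(t_0)V(x,t)+O(\omega_n\bar c_n)=\frac{U(x,t)V(x,t)}{\bar S_x^2(t)}+O(\omega_n\bar c_n).$$

By (A3), $\hat S_x$, $\bar S_x$ and $\bar\lambda_x$ are Lipschitz in $x$ with constant $C/h$. So (2.4) applies to (2.6) with $G=Ca_n$, and $R_n$ changes by at most $Ca_n/(mb)$ between neighbours. By (2.3) and (2.4), $UV/\bar S^2$ changes by at most $C\{a_n/(mb)+\bar c_n/m\}$. Therefore
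$$\|R_n-UV/\bar S^2\|=O_*\big(\omega_n\bar c_n+a_n/(mb)\big).$$
Together with Lemma 2.1, this gives all the assertions. ∎

## 3 Exact constant and optimality of the representation

We now restrict the bandwidths.

**(A4)** $c_n\to0$ and $\log(1/b)/\log n\to\beta>0$. If $\mathcal X$ is a cube, $\log(1/h^d)/\log n\to\alpha$. If $\mathcal X$ is a point, we set $\alpha=0$.

This forces $\alpha+\beta\le1$. Define
$$\sigma_1^2=\kappa S(1-S),\qquad\sigma_2^2=\kappa\|K_0\|_2^2\lambda S,\qquad\Sigma=\Big\|\frac{\sigma_1\sigma_2}{S^2}\Big\|=\|K_0\|_2\,\Big\|\frac{\kappa\{\lambda(1-S)\}^{1/2}}S\Big\|.$$
We have $\Sigma>0$ unless $\lambda$ vanishes identically on $\mathcal D$. For $z>0$ let
$$J(z)=\min_{u,v>0,\ uv\ge z}\Big\{\frac{u^2}2+\Big(\frac{v^2}2-\beta\Big)_+\Big\}=\begin{cases}z^2/(4\beta),&z\le2\beta,\\ z-\beta,&z\ge2\beta,\end{cases}$$
and put $J(0)=0$. The minimum is attained at $v^2=\max(2\beta,z)$. The function $J$ is continuous and strictly increasing. With $\gamma$ as in (1.3),
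$$J(\gamma)=\alpha,\qquad J(1+\alpha+\beta)=1+\alpha.\tag{3.1}$$

By a *linear approximation* we mean any process
$$\ell_n(x,t)=\psi_{n0}(x,t)+\sum_iw_i(x)\,\psi_{ni}(T_i,\delta_i;x,t),$$
where the $\psi_{ni}$ are nonrandom real functions, measurable in $(T_i,\delta_i)$. They may depend on the unknown distributions, and no moments are required. Both (2.1) and the representation of VKV are of this form. Our lower bounds involve only finitely many points $(x,t)$ for each $n$, so they hold for inner probability if a supremum is not measurable.

**Theorem 3.1** *Assume (A1)–(A4) and $\Sigma>0$, and put $Z_n=\|R_n\|/(\Sigma\rho_n)$.*

*(a) For every $z>0$, $\ P(Z_n>z)=n^{-(J(z)-\alpha)_++o(1)}$.*

*(b) $Z_n\to\gamma$ in probability. Almost surely, $\liminf Z_n=\gamma$ and $\limsup Z_n\le1+\alpha+\beta$. The last inequality is an equality if the rows of the array are independent.*

*(c) Let $\ell_n$ be any linear approximations and put $Z_n'=\|\hat\lambda-\ell_n\|/(\Sigma\rho_n)$. Then, for every $z>0$,*
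$$P(Z_n'>z)\ge n^{-(J(z)-\alpha)_+-o(1)},$$
*and $\liminf Z_n'\ge\gamma$ a.s. If the rows are independent, then also $\limsup Z_n'\ge1+\alpha+\beta$ a.s.*

The two cases in (1.3) have a simple interpretation. In (2.5) there are about $n^\alpha$ independent copies of $U$, and each is multiplied by about $n^\beta$ nearly independent copies of $V$. When $\alpha<\beta$, there are too few copies of $U$ for the two standardized factors to be equally large at the maximum. A constraint of the same kind governs the generalized random energy model of Derrida (1985).

The proof needs two lemmas. Put $\tilde U=U/a_n$ and $\tilde V=V/c_n$, and write $\tilde U\log n=\sum_i\xi_i$ and $\tilde V\log n=\sum_i\zeta_i$, where
$$\xi_i(x,t)=\frac{\log n}{a_n}w_i(x)\{S_{x_i}(t)-I(T_i\ge t)\},\qquad\zeta_i(x,t)=\frac{\log n}{c_n}w_i(x)\{\delta_ik_t(T_i)-E\delta_ik_t(T_i)\}.$$
By (A1)–(A3), uniformly on $\mathcal D$,
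$$\begin{gathered}|\xi_i|+|\zeta_i|\le Cc_n,\qquad E\xi_i^2+E\zeta_i^2\le Ca_n^2,\\ \sum_iE\xi_i^2=(\sigma_1^2+o(1))\log n,\qquad\sum_iE\zeta_i^2\le(\sigma_2^2+o(1))\log n,\end{gathered}\tag{3.2}$$
with equality in the last relation when $t\ge b$. Further, $E\delta_ik_t(T_i)\le C$, and $k_tk_{t'}=0$ when $|t-t'|\ge2b$. For all $t_0$ and all such $t,t'$ it follows that
$$\Big|\sum_iE\xi_i(x,t_0)\zeta_i(x,t)\Big|\le Cb^{1/2}\log n,\qquad\Big|\sum_iE\zeta_i(x,t)\zeta_i(x,t')\Big|\le Cb\log n.\tag{3.3}$$

**Lemma 3.2** *Assume (A1)–(A4) and fix $u,v,v'\ge0$. Let $|t-t'|\ge2b$, and let $s_1\ge\sigma_1(x,t_0)$, $s_2\ge\sigma_2(x,t)$ and $s_2'\ge\sigma_2(x,t')$ be bounded away from zero. Then, uniformly,*
$$P\big(|\tilde U(x,t_0)|\ge s_1u,\ |\tilde V(x,t)|\ge s_2v,\ |\tilde V(x,t')|\ge s_2'v'\big)\le n^{-(u^2+v^2+v'^2)/2+o(1)}.$$

**Proof.** Put $\theta=u^2+v^2+v'^2$ and $g_i=\pm u\xi_i(x,t_0)/s_1\pm v\zeta_i(x,t)/s_2\pm v'\zeta_i(x,t')/s_2'$. The event implies $\sum g_i\ge\theta\log n$ for one of the eight choices of signs. The $g_i$ are independent, centered and uniformly $o(1)$. So (3.2) and (3.3) give $E\exp(\sum g_i)\le n^{\theta/2+o(1)}$, and Markov's inequality applies. ∎

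The next lemma is the source of the optimality statement. It shows that subtracting an additive statistic cannot make large values of the product $\tilde U\tilde V$ rarer on the logarithmic scale.

**Lemma 3.3** *Assume (A1)–(A4). Let $B\subset\mathcal D$ be a compact set on which $\sigma_1\sigma_2>0$. For $(x,t)\in B$ put $X=\tilde U/\sigma_1$ and $W=\tilde V/\sigma_2$. Fix $u,v>0$, $0<z<uv$ and $0<\eta<\min(u,v)$. Then, uniformly in $(x,t)\in B$ and in all statistics $\ell=\sum_i\psi_i(T_i,\delta_i)$,*
$$P\big(|XW-\ell|>z,\ |X|\ge u-\eta,\ |W|\ge v-\eta\big)\ge n^{-(u^2+v^2)/2-o(1)}.\tag{3.4}$$
*Also $P(W\ge v-\eta)\ge n^{-v^2/2-o(1)}$, uniformly on $B$.*

**Proof.** Since $\sigma_1(x,0)=0$, the time $t$ is bounded away from zero on $B$. For $e=(e_1,e_2)\in\{-1,1\}^2$ let
$$g_i=g_i^e=e_1u\,\xi_i/\sigma_1+e_2v\,\zeta_i/\sigma_2 .$$
By (3.2) and (3.3), $\max_i|g_i|\to0$ and $\sum Eg_i^2=(u^2+v^2+o(1))\log n$. Let $P_e$ be the product probability measure with density $\prod_i(1+g_i)$ with respect to $P$.

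Under $P_e$ the means of $X$ and $W$ are
$$\frac{\sum E\xi_ig_i}{\sigma_1\log n}\to e_1u,\qquad\frac{\sum E\zeta_ig_i}{\sigma_2\log n}\to e_2v,$$
and their variances are $O(1/\log n)$. The variable $\sum\log(1+g_i)$ has $P_e$-mean $\sum E(1+g_i)\log(1+g_i)=(\frac12+o(1))\sum Eg_i^2$ and $P_e$-variance $O(\log n)$. Thus, uniformly on $B$ and in $P_e$-probability,
$$X\to e_1u,\qquad W\to e_2v,\qquad\frac{\log(dP_e/dP)}{\log n}\to\frac{u^2+v^2}2.\tag{3.5}$$
Consequently, an event whose $P_e$-probability stays away from zero has $P$-probability at least $n^{-(u^2+v^2)/2-o(1)}$. The same computation with $u=0$ proves the last assertion of the lemma. For (3.4) it now suffices to show that
$$p:=\max_eP_e(|XW-\ell|>z)\ge\tfrac14-o(1).\tag{3.6}$$

Let $\omega,\omega'$ be two samples with joint law $P_e\otimes P_{-e}$, and consider the event $\mathcal G=\{\ell(\omega)+\ell(\omega')>0\}$. Both $\mathcal G$ and $P\otimes P$ are invariant under exchanging the $i$th observations of the two samples. In computing the probability of $\mathcal G$, we may therefore average the density $\prod_i\{1+g_i(\omega_i)\}\{1-g_i(\omega_i')\}$ over all $2^n$ combinations of exchanges. The linear terms cancel, and the average is
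$$\prod_i\{1-g_i(\omega_i)g_i(\omega_i')\}.$$
Under $P\otimes P$ this has mean one and second moment
$$\prod_i\{1+(Eg_i^2)^2\}\le\exp(Ca_n^2\log n)=\exp(Cc_n^2\,b\log n)\to1.$$
Hence $(P_e\otimes P_{-e})(\mathcal G)=(P\otimes P)(\mathcal G)+o(1)$ for every $e$, uniformly in $\ell$.

On the other hand, (3.5) and $z<uv$ give $P_e(e_1e_2\ell>0)\ge1-p-o(1)$ for every $e$. So $(P_e\otimes P_{-e})(\mathcal G)$ is at least $1-2p-o(1)$ for $e=(1,1)$, and at most $2p+o(1)$ for $e=(1,-1)$. Comparing the two proves (3.6). ∎

**Proof of Theorem 3.1.** *Upper bound.* Fix $q$ and $0<z''<z'<z$, and let $0<\varepsilon<1$. Note that $\bar S\to S$ uniformly. By continuity we can split $\mathcal D$ into finitely many boxes $B=B_1\times B_2$, not depending on $n$, with the following properties. The interval $B_2$ has length at most $\varepsilon$, and there are positive constants $s_j\ge\max_B\sigma_j$ such that $s_1s_2\le(1+\varepsilon)\Sigma\bar S^2$ on $B$.

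For each box choose a time $t_B\in B_2$, an $\varepsilon h$-net of $B_1$ with $n^{\alpha+o(1)}$ points $y$, and an $\varepsilon b$-net of $B_2$ with $n^{\beta+o(1)}$ points $t_j$. Put
$$X_{By}=|\tilde U(y,t_B)|/s_1,\qquad W_{By}=\max_j|\tilde V(y,t_j)|/s_2 .$$
By Lemma 2.1 and (2.5), outside an event of probability $O(n^{-q})$ these variables are bounded by a constant and
$$Z_n\le(1+\varepsilon)\max_{B,y}X_{By}W_{By}+C(q)\varepsilon^{1/2}.$$
Choose $\varepsilon$ so small that $Z_n>z$ then forces $X_{By}W_{By}>z'$ for some $B,y$. Rounding both factors down to a fine lattice, we get $X_{By}\ge u$ and $W_{By}\ge v$ for some $(u,v)$ in a fixed finite set on which $uv\ge z''$. By Lemma 3.2,
$$P(X_{By}\ge u,\ W_{By}\ge v)\le n^{o(1)}\min\{n^{-u^2/2},\,n^{\beta-(u^2+v^2)/2}\}\le n^{-J(z'')+o(1)}.$$
Sum over $B$, $y$ and $(u,v)$. Since $q$ and $z''<z$ are arbitrary,
$$P(Z_n>z)\le n^{\alpha-J(z)+o(1)}.\tag{3.7}$$

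*Lower bound.* Fix $u,v>0$ and $z'$ with $z<z'<uv$, and a small $\eta>0$. Choose a closed box $B=B_1\times B_2\subset\mathcal D$, with nonempty interior relative to $\mathcal D$, on which $z'\sigma_1\sigma_2/S^2>z\Sigma$. By (2.1), on $B$,
$$\hat\lambda-\ell_n=\rho_n\frac{\sigma_1\sigma_2}{\bar S^2}(XW-\ell)+\Big(R_n-\frac{UV}{\bar S^2}\Big),$$
where $\ell=\ell(x,t)$ is additive and involves only observations with $w_i(x)>0$. Let $\mathcal E(x,t)$ be the event in (3.4) for this $\ell$, with $z'$ in place of $z$. By (2.5), outside a single event of probability $O(n^{-q})$, each $\mathcal E(x,t)$ implies $Z_n'>z$.

Fix $x\in B_1$ and take $k=n^{\beta+o(1)}$ times $t_j\in B_2$, at least $2b$ apart. For $\mathcal E_j=\mathcal E(x,t_j)$ and $j\ne l$, Lemmas 3.3 and 3.2 give
$$P(\mathcal E_j)\ge p_1=n^{-(u^2+v^2)/2-o(1)},\qquad P(\mathcal E_j\cap\mathcal E_l)\le p_2=n^{-(u-\eta)^2/2-(v-\eta)^2+o(1)}.$$
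The inequality $P(\bigcup_j\mathcal E_j)\ge\{\sum_jP(\mathcal E_j)\}^2/\sum_{j,l}P(\mathcal E_j\cap\mathcal E_l)$ of Chung and Erdős (1952) yields, uniformly in $x$,
$$P\Big(\bigcup_j\mathcal E_j\Big)\ge\frac12\min\Big(kp_1,\frac{p_1^2}{p_2}\Big)\ge n^{-u^2/2-(v^2/2-\beta)_+-(u+2v)\eta-o(1)}.$$

By (A3) there are $n^{\alpha+o(1)}$ points $x\in B_1$ whose weights have disjoint supports. The corresponding unions are independent. Choosing $u$, $v$ and $\eta$ suitably, we obtain for all $\varepsilon,q>0$
$$P(Z_n'>z)\ge1-\exp\{-n^{\alpha-J(z)-\varepsilon}\}-O(n^{-q}).\tag{3.8}$$

*Conclusion.* The tail bound in (c) follows from (3.8). By (3.1) and (3.8), $\sum_nP(Z_n'\le z)<\infty$ for $0<z<\gamma$, and $\sum_nP(Z_n'>z)=\infty$ for $0<z<1+\alpha+\beta$. The two Borel–Cantelli lemmas complete the proof of (c).

Part (c) applies in particular to $Z_n$, and with (3.7) it gives (a). Finally, (3.7) shows that $P(Z_n>z)$ tends to zero for $z>\gamma$ and is summable for $z>1+\alpha+\beta$. Together with (c), this proves (b). ∎

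**Remark 3.4** *Theorem 3.1 does not cover the cases $mb=O(\log n)$ and $\beta=0$. There we have only the upper bound of Theorem 2.2.*

## 4 Limit distribution of the remainder

If $\mathcal X$ is a point, then $\gamma=0$, and a finer normalization leads to a random limit. We first need a law of the logarithm for $V$. Laws of this kind are familiar; see Deheuvels and Einmahl (2000) for censored data without covariates. We include a proof for our array.

**Lemma 4.1** *Assume (A1)–(A4) and let $f$ be continuous on $\mathcal D$. Then*
$$\|f\tilde V\|\to\{2(\alpha+\beta)\}^{1/2}\|f\sigma_2\|\quad\text{in probability.}$$
*The same limit holds for $c_n^{-1}\|\int k_tf_n(x,\cdot)\,d\nu_x\|$ if the nonrandom functions $f_n$ are Lipschitz in $x$ with constant $C/h$ and converge uniformly on $\mathcal X\times[0,\tau']$ to a continuous extension of $f$.*

**Proof.** Take a net with meshes $\varepsilon h$ and $\varepsilon b$, which has $n^{\alpha+\beta+o(1)}$ points. By Lemma 3.2, if $v^2>2(\alpha+\beta)$, then $|\tilde V|\le v(\sigma_2+\varepsilon)$ on the net with probability tending to one. Lemma 2.1 and $\varepsilon\to0$ give the upper bound.

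For the lower bound we may assume $\|f\sigma_2\|>0$. Choose a closed box, away from $t=0$, on which $|f|\sigma_2$ is close to its maximum. On it $\lambda>0$, hence $S<1$ and $\sigma_1>0$. Select $n^{\alpha+\beta+o(1)}$ points $(x,t)$ in the box as in the proof of (3.8).

For each $i$, the variables $w_i(x)\delta_ik_t(T_i)$ indexed by these points are nonnegative, and at most one is nonzero. Such variables are negatively associated. Indeed, two nondecreasing functions of disjoint subfamilies, normalized to vanish at the origin, are nonnegative and have product zero (compare Dubhashi and Ranjan, 1998). Negative association is preserved under independent unions and under nondecreasing functions of disjoint subfamilies (Joag-Dev and Proschan, 1983). So the values of $W=\tilde V/\sigma_2$ at the selected points are negatively associated. By Lemma 3.3,
$$P(\max W<v-\eta)\le\prod P(W<v-\eta)\le\exp\{-n^{\alpha+\beta-v^2/2-o(1)}\},$$
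which tends to zero if $v^2<2(\alpha+\beta)$. This proves the first assertion.

For the second, note that $\sup_{|s-t|\le b}|f_n(x,s)-f(x,t)|\to0$. By (2.2), $\int k_tf_n\,d\nu_x-fV=o_P(c_n)$ uniformly on the grid of Lemma 2.1. This extends to $\mathcal D$ by (2.4) and the continuity of $f$. ∎

**Theorem 4.2** *Assume (A1)–(A4) with $\mathcal X=\{x\}$, and let $\mathbb B$ be a Brownian bridge. Then*
$$\frac{nh^db^{1/2}}{\{2\log(1/b)\}^{1/2}}\sup_{0\le t\le\tau}|R_n(x,t)|\ \xrightarrow{d}\ \kappa(x)\|K_0\|_2\sup_{0\le t\le\tau}\frac{\lambda_x(t)^{1/2}}{S_x(t)^{3/2}}\,\big|\mathbb B(1-S_x(t))\big| .$$

**Proof.** A weighted empirical process of independent variables converges weakly to a continuous Gaussian process if the weights tend uniformly to zero and have a bounded sum of squares, the distribution functions are uniformly Lipschitz, and the covariances converge (Koul, 2002, Theorem 2.2.1). For the weights $m^{1/2}w_i(x)$ these conditions hold on $[0,\tau]$ by (A1) and (A3). Hence, in the supremum norm,
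$$G_n:=m^{1/2}U/\bar S^2\ \Rightarrow\ G:=\kappa^{1/2}\,\mathbb B(1-S)/S^2 .$$
By (2.5),
$$\frac{m^{1/2}}{c_n}\|R_n\|=\|G_n\tilde V\|+O_P\big((b\log n)^{1/2}+(mb)^{-1/2}\big)=\|G_n\tilde V\|+o_P(1).$$

The maps $f\mapsto\|f\tilde V\|$ and $f\mapsto\|f\sigma_2\|$ are Lipschitz with constants $O_P(1)$. For every $\varepsilon>0$ there is a finite set of continuous functions such that, for large $n$, $G_n$ lies within $\varepsilon$ of this set with probability at least $1-\varepsilon$. Applying Lemma 4.1 to these functions gives
$$\|G_n\tilde V\|=(2\beta)^{1/2}\|G_n\sigma_2\|+o_P(1).$$
The theorem follows from the continuous mapping theorem and $\log(1/b)\sim\beta\log n$. ∎

**Remark 4.3** *The sum in (2.1) equals $\int k_t\bar S_x^{-1}d\nu_x+O_*(a_n)$. Under (A1)–(A4), Lemma 4.1 therefore also gives $\|\hat\lambda-\mu_n\|/c_n\to\{2(\alpha+\beta)\}^{1/2}\|\sigma_2/S\|$ in probability. This identifies the constant, in probability, for the stochastic term in Theorem 6.1 of VKV.*

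## 5 The remainder of Van Keilegom and Veraverbeke

VKV linearize at $(S_x,\lambda_x)$. Collecting the terms in their formulas (2.2)–(2.4), one finds that their remainder is
$$r_n(x,t)=\hat\lambda_x(t)-\int k_t\lambda_x\,ds-\int k_t\,\frac{d\hat H^u_x-\hat S_x\lambda_x\,ds}{S_x}.$$
Write $\ddot S=\partial^2S/\partial x^2$ and $\mu_2^K=\int u^2K(u)\,du$.

**Theorem 5.1** *Let $d=1$ and $\mathcal X=\{x\}\subset(0,1)$, and take the design and weights of VKV described in Section 2. Assume (A1), (A2) and $a_n\to0$. Assume also that $S$ and $\lambda$ have two derivatives in the covariate, continuous on $\mathcal X'\times[0,\tau']$.*

*(a) $\|r_n\|=O_*\big((a_n+h^2)\bar c_n+h^4\big)$.*

*(b) If (A4) holds, $\Sigma>0$ and $h^2=o(a_n)$, then parts (a) and (b) of Theorem 3.1 hold with $r_n$ in place of $R_n$.*

*(c) If (A4) holds, $a_n=o(h^2)$ and $h^2=o(c_n)$, then*
$$\frac{\|r_n\|}{h^2c_n}\to\Big(\frac\beta2\Big)^{1/2}\mu_2^K\,\Big\|\frac{\ddot S\sigma_2}{S^2}\Big\|\quad\text{in probability.}$$

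**Proof.** Substituting $d\hat H^u_x=d\nu_x+\bar S_x\bar\lambda_x\,ds$ and $\hat S=\bar S-U$ in the two definitions gives
$$r_n-R_n=\int k_t\Big(\frac1{\bar S}-\frac1S\Big)d\nu_x+\int k_tU\Big(\frac{\bar\lambda}{\bar S}-\frac\lambda S\Big)ds+\int k_t(\bar\lambda-\lambda)\frac{S-\bar S}S\,ds.\tag{5.1}$$
Put $\varepsilon_n=h^2+n^{-1}$. Replacing the weighted sums by integrals against $K$ costs $O(n^{-1})$. Taylor's formula then gives, uniformly on $[0,\tau']$,
$$\bar S-S=\tfrac12\mu_2^Kh^2\ddot S+o(h^2)+O(n^{-1}),\qquad\bar\lambda-\lambda=O(\varepsilon_n).$$
The first term in (5.1) is $O_*(\varepsilon_n\bar c_n)$, by (2.2) on the grid and (2.4) off it. The second is $O_*(\varepsilon_na_n)$ and the third is $O(\varepsilon_n^2)$. With Theorem 2.2 this proves (a).

In case (b) all three bounds are $o(\rho_n)$, and the assertion follows from the continuity of $J$.

In case (c), $R_n$ and the last two terms of (5.1) are $o_P(h^2c_n)$. Apply Lemma 4.1 to $f_n=h^{-2}(1/\bar S-1/S)$, which converges uniformly to $-\frac12\mu_2^K\ddot S/S^2$. ∎

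**Remark 5.2** *The bound in (a) is of smaller order than (1.2) for all bandwidths with $a_n\to0$. It uses two covariate derivatives of $\lambda$, which VKV assume in their limit theorems but not in their Theorem 2.1. The bandwidths $h\asymp b\asymp n^{-1/6}$ fall under (c). For them the exact order of $\|r_n\|$ is $n^{-2/3}(\log n)^{1/2}$, unless $\ddot S\lambda$ vanishes identically.*

## 6 Weak convergence

Besides two conditions on the bias, Theorems 4.1 and 5.1 of VKV require
$$\frac{(\log n)^2}{nhb}\to0,\qquad b^2\log n\to0,\qquad\frac{h^4\log n}b\to0,\qquad\frac{nh^9}b\to0,$$
in order to make (1.2) negligible. With the centering $\mu_n$, all four can be replaced by $mb\to\infty$. This follows from (2.8) by the martingale method of Ramlau-Hansen (1983) and McKeague and Utikal (1990).

**Theorem 6.1** *Assume (A1)–(A3) and $mb\to\infty$. Fix $(x,t)\in\mathcal D$ and an interval $[y_0,y_1]$, with $y_0\ge1$ if $t=0$. Then the process*
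$$(mb)^{1/2}\{\hat\lambda_x(t+by)-\mu_n(x,t+by)\},\qquad y_0\le y\le y_1,$$
*converges weakly in the supremum norm to a centered Gaussian process with covariance*
$$\kappa(x)\frac{\lambda_x(t)}{S_x(t)}\int K_0(u)K_0(u+y-y')\,du .$$

**Proof.** By Chebyshev's inequality and monotonicity, $\hat S_x\to S_x$ uniformly on $[0,\tau']$ in probability. For $y_0-1\le v\le y_1+1$ put
$$\Gamma_n(v)=\Big(\frac mb\Big)^{1/2}\int_{t+b(y_0-1)}^{t+bv}\frac{dM_x}{\max(\hat S_x,s_*)} .$$
By (2.8), the bound $E|Q_x(s)|\le Cm^{-1/2}$ and integration by parts, the process in the theorem equals $\int\Gamma_n(y-u)\,dK_0(u)+O_P(b^{1/2})$, uniformly in $y$.

The martingale $\Gamma_n$ has jumps at most $C(mb)^{-1/2}$. For $s=t+O(b)$, the sum $m\sum_iw_i^2(x)I(T_i\ge s)\lambda_{x_i}(s)$ has mean $\kappa(x)S_x(t)\lambda_x(t)+o(1)$ and variance $O(1/m)$. Therefore, in probability,
$$\langle\Gamma_n\rangle(v)\to\kappa(x)\frac{\lambda_x(t)}{S_x(t)}(v-y_0+1).$$
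By Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1), $\Gamma_n$ converges weakly to a Brownian motion with this variance function. Convolution with $dK_0$ is continuous in the supremum norm, and it gives the stated covariance. ∎
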